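# On nonlinear Markov chain Monte Carlo with polynomially ergodic kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear Markov chain Monte Carlo algorithm of Andrieu, Jasra, Doucet and Del Moral combines a $\pi$-invariant kernel $K$ with Metropolis proposals drawn from the past of an auxiliary chain with kernel $P$. We find its worst-case convergence exponent when $K$ and $P$ satisfy one-step minorization conditions whose regeneration times have moments of orders $a>1$ and $b>1$. Let $\gamma=(1-1/a)(1-1/b)$. For a bounded function and almost every starting point, the error of the ergodic average is almost surely $o(n^{-r})$ for each $r<\gamma\wedge\frac12$. A central limit theorem holds if $\gamma\ge\frac12$, that is, if $(a-2)(b-2)\ge2$. Neither the exponent nor the threshold can be improved: for each $\gamma'\in(\gamma,\frac12)$ we construct reversible kernels for which $n^{\gamma'}$ times the error has a non-degenerate stable limit. In one example $K$, $P$ and the ideal nonlinear kernel all satisfy the central limit theorem for bounded functions, while the algorithm converges at rate $n^{-4/9}$.

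## 1. Introduction

Markov chain Monte Carlo (MCMC) estimates an integral $\pi(f)$ by the average
$$S_n^X(f)=\frac1{n+1}\sum_{k=0}^nf(X_k)$$
along a simulated path. For a Markov chain and a bounded $f$, the accuracy is governed by the time between regenerations. A moment of order $a\in(1,2)$ gives an error $o(n^{-(1-1/a)})$, and a second moment gives a central limit theorem (CLT); see [14] for the regeneration method.

Nonlinear MCMC [1] seeks to improve on a $\pi$-invariant kernel $K$ by mixing it with an independence Metropolis step. The proposal law $\eta$ of that step cannot be sampled. It is replaced by the empirical measure of an auxiliary chain with an $\eta$-invariant kernel $P$. We ask how much accuracy this replacement can cost.

### 1.1. Earlier work

Andrieu, Jasra, Doucet and Del Moral [1] prove a strong law of large numbers when $K$ and $P$ satisfy geometric drift conditions with comparable drift functions. They ask whether weaker conditions, such as polynomial drift, would suffice.

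For tempered $\eta$, Fort, Moulines and Priouret [9] allow more general auxiliary processes and keep the geometric drift of $K$. Atchadé [2] showed that the replacement inflates the asymptotic variance; see also [5]. The CLT closest to ours is that of Fort, Moulines, Priouret and Vandekerkhove [10]. It assumes geometric drift for $K$, and bounds on $V$-statistics of all orders for the auxiliary process, which are verified for geometrically ergodic chains. Our variance formula has the same form as theirs.

Atchadé and Wang [4] bound the bias when $d\pi/d\eta$ is bounded and the auxiliary process has sub-Gaussian fluctuations. Like them, we treat the perturbation of the kernel as an empirical process indexed by the current state. Subgeometric adaptive MCMC is studied in [3], for kernels with a common invariant law, a property that fails here.

### 1.2. Results and structure of the paper

One might expect the algorithm to converge as fast as the slower of $K$ and $P$. We show that in the worst case the exponents $1-1/a$ and $1-1/b$ multiply instead. When $a=b$, the moment that guarantees a CLT rises from $2$ to $2+\sqrt2$.

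The heuristic reason is as follows. By time $n$ the auxiliary chain may have spent $\ell=n^{1/b}$ consecutive steps at a state that the main process needs $L=(n/\ell)^{1/a}$ steps to leave. This stay is stored and is proposed about $\ell$ times. It therefore distorts a fraction $\ell L/n=n^{-(1-1/a)(1-1/b)}$ of the run.

The same arithmetic appears in the classical trade-off between moments and mixing rates for stationary sequences [7, 15]. Here $f$ is bounded, and we show that the regeneration time of $K$ plays the part of the moment. For the upper bound we must also rule out any further loss from the nonlinearity. We do so with no bound on $d\pi/d\eta$ and no relation between $K$ and $P$.

Sections 2 and 3 give the algorithm and the assumptions. Section 4 states two properties of the kernels. Section 5 contains the upper bound and the CLT, and Section 6 the matching examples. Section 7 is a summary. Proofs are in the Appendices.

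## 2. Notation and definitions

### 2.1. Notation

Let $\pi$ and $\eta$ be equivalent probability measures on a countably generated space $(E,\mathcal E)$. Fix a version $w:E\to(0,\infty)$ of $d\pi/d\eta$. We write $s\otimes\nu$ for the kernel $s(x)\nu(dy)$ and $I$ for the identity kernel. Put
$$\alpha(x,y)=1\wedge\frac{w(y)}{w(x)},\qquad u=1\wedge w,\qquad v=\frac1u,\qquad\rho=1\wedge\frac1w .$$
Let $\lambda(dx)=u(x)\eta(dx)=\rho(x)\pi(dx)$ and $\delta=\lambda(E)>0$. Then $\pi(v)\le2$ and
$$\rho(x)u(y)\le\alpha(x,y)\le\min\{v(x)u(y),\ \rho(x)(1\vee w(y))\}.\tag{2.1}$$
The measure $\pi(dx)\eta(dy)\alpha(x,y)$ is symmetric in $(x,y)$.

### 2.2. Algorithm

Fix $\epsilon\in(0,1)$ and Markov kernels with $\pi K=\pi$ and $\eta P=\eta$. For a probability measure $\mu$, set
$$K_\mu=(1-\epsilon)K+\epsilon Q_\mu,\qquad Q_\mu f(x)=f(x)+\int\mu(dy)\,\alpha(x,y)[f(y)-f(x)].$$
The ideal kernel $K_\eta$ leaves $\pi$ invariant.

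Let $\{Y_n\}$ be a Markov chain with kernel $P$, and let $S_n=(n+1)^{-1}\sum_{k\le n}\delta_{Y_k}$. Given the whole auxiliary chain, $\{X_n\}$ is the inhomogeneous Markov chain with $X_{n+1}\sim K_{S_n}(X_n,\cdot)$. This is the algorithm of [1, Section 3.3], also called interacting tempering. Its law when started from $(X_0,Y_0)=(x,y)$ is $\mathbb P_{(x,y)}$.

Let $\mathcal G_n$ be generated by $X_0,\dots,X_n$ and the whole auxiliary chain, including its regeneration times. We write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ for conditioning on $\mathcal G_0$. The letter $C$ denotes a finite constant, and $C_*$ an almost surely finite $\mathcal G_0$-measurable variable. Both may change from line to line, and neither depends on time.

## 3. Assumptions

### 3.1. Assumptions

Suppose that $K\ge s\otimes\nu$, with $s:E\to[0,1]$ measurable and $\nu$ a probability measure. Put $K^\circ=K-s\otimes\nu$. The regeneration time $T_K$ of the split chain satisfies $\mathbb P_x(T_K>n)=(K^\circ)^n1(x)$. We say that $K$ has *degree* $a>1$ if $s$ and $\nu$ can be chosen so that
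$$\mathbb E_\pi[T_K^{a-1}]<\infty .$$
Iterating $\pi=\pi K^\circ+\pi(s)\nu$ then gives
$$\pi=\pi(s)\sum_{n\ge0}\nu(K^\circ)^n.\tag{3.1}$$
Hence $\mathbb P_\pi(T_K=n)=\pi(s)\mathbb P_\nu(T_K\ge n)$, and the time between regenerations has a finite moment of order $a$.

**(A1)** For some $a>1$, at least one of the following holds: (i) $K$ has degree $a$; (ii) $\eta(w^a)<\infty$.

**(A2)** For some $b>1$, $P$ has degree $b$.

### 3.2. Discussion of the assumptions

Degree $a$ follows from the polynomial drift condition of [12]:
$$KV\le V-\kappa V^{1-1/a}+\kappa'\,\mathbb I_{E_0},\qquad K\ge\theta\,\mathbb I_{E_0}\otimes\nu,\tag{3.2}$$
where $V:E\to[1,\infty)$ and $\kappa,\kappa',\theta>0$. Appendix A recalls the standard argument. Thus (A1) and (A2) cover the polynomial versions of the assumptions of [1]. If $w$ is bounded, (A1) holds for every $a$ and every $K$.

Under (A2), the regenerations cut $\{Y_n\}$ into an initial block, numbered $0$, and i.i.d. blocks numbered $1,2,\dots$. The latter have mean length $\vartheta\ge1$, and their law does not depend on $Y_0$. By (3.1) for $P$, the sum of $\varphi\in L^1(\eta)$ over such a block has mean $\vartheta\eta(\varphi)$. In particular $S_n(\varphi)\to\eta(\varphi)$ almost surely.

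*Starting points.* Almost sure statements are proved with $(X_0,Y_0)\sim\pi\otimes\eta$. For a given $f$ we use only countably many of them, so they hold together under $\mathbb P_{(x,y)}$ for $\pi\otimes\eta$-almost every $(x,y)$. Limits in probability and in distribution are taken under such a $\mathbb P_{(x,y)}$.

## 4. Properties of $K_\mu$

The first result replaces the uniform drift condition of [1]. It uses only the invariance of $K$.

**Proposition 4.1.** *Assume (A2). If $g:E\to[0,\infty]$ and $\pi(g)<\infty$, then almost surely*
$$\sum_{k<n}\bar{\mathbb E}\,g(X_k)\le C_*n\qquad\text{for all }n\ge1 .$$

In particular, $\{X_k\}$ almost surely avoids any given $\pi$-null set.

The second result concerns Poisson's equation for the ideal kernel. Its solution has $a-1$ moments under $\pi$, and it gains one moment under $\lambda$.

**Proposition 4.2.** *Assume (A1). There is $\mathcal V:E\to[1,\infty]$ with $\lambda(\mathcal V)<\infty$ and $K_\eta\mathcal V\le\mathcal V+C$ for which the following holds. For each bounded measurable $f$ there is $\hat f:E\to\mathbb R$ with*
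$$\hat f-K_\eta\hat f=\bar f:=f-\pi(f)\quad\pi\text{-a.e.},\qquad|\hat f|^a\le C\mathcal V,\qquad\pi(|\hat f|^{a-1})<\infty .$$

## 5. Rate of convergence

### 5.1. Main result

Define
$$H(y)=\int\pi(dx)\,\alpha(x,y)[\hat f(y)-\hat f(x)],$$
and let $\Xi_i$ be the sum of $H(Y_k)$ over block $i$. Appendix B shows that $H$ is well defined and that $\eta(H)=0$.

**Theorem 5.1.** *Assume (A1) and (A2), and let $\gamma=(1-1/a)(1-1/b)$. Let $f$ be bounded and measurable. For $\pi\otimes\eta$-almost every $(x,y)$, the following hold under $\mathbb P_{(x,y)}$.*

1. *For every $r<\gamma\wedge\frac12$, $\ n^r[S_n^X(f)-\pi(f)]\to0$ almost surely.*
2. *If $\gamma<\frac12$, then $n^\gamma[S_n^X(f)-\pi(f)]\to0$ in probability.*
3. *If $\gamma\ge\frac12$, or equivalently $(a-2)(b-2)\ge2$, then*
$$\sqrt n\,[S_n^X(f)-\pi(f)]\Rightarrow\mathcal N(0,\sigma_0^2+2\epsilon^2\sigma_1^2).$$
*Here $\sigma_0^2=\int\pi(dx)K_\eta(x,dy)[\hat f(y)-K_\eta\hat f(x)]^2$ and $\sigma_1^2=\mathbb E[\Xi_1^2]/\vartheta$ are finite.*

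### 5.2. Strategy of the proof

Only the Poisson equation of $K_\eta$ is used. Put $F_k=\hat f(X_k)$ and $\Delta_k=(Q_{S_k}-Q_\eta)\hat f$. Then
$$\sum_{k<n}\bar f(X_k)=M_n+F_0-F_n+\epsilon D_n,\tag{5.1}$$
where
$$M_n=\sum_{k<n}[F_{k+1}-K_{S_k}\hat f(X_k)],\qquad D_n=\sum_{k<n}\Delta_k(X_k).$$
Under $\bar{\mathbb P}$, $\{M_n\}$ is a martingale, and its size is controlled by $a$ alone. The product of the exponents comes from $D_n$.

### 5.3. The martingale

**Proposition 5.2.** *Assume (A1) and (A2), and let $p=a\wedge2$.*

1. *For all $n\ge1$ and $t>0$, we have $\bar{\mathbb E}|F_n|^a\le C_*n$ and*
$$\bar{\mathbb P}\Big(\max_{k\le n}\,|M_k|\vee|F_k|>t\Big)\le C_*nt^{-p}.$$
2. *If $a>2$, then $\sigma_0^2<\infty$, and $\bar{\mathbb E}\exp(\mathrm itM_n/\sqrt n)\to\exp(-t^2\sigma_0^2/2)$ in probability for each real $t$.*

### 5.4. The perturbation

Let $\beta=(2-a)\vee0$ and
$$\Phi=u|\hat f|+(1\vee w)^\beta\ge1 .$$
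Let $Z_i$ be the sum of $\Phi(Y_k)$ over block $i$. The next proposition is used for both the upper and the lower bound.

**Proposition 5.3.** *Assume (A1) and (A2). Suppose that for some $q\in(1,2]$,*
$$\mathbb E\Big[\Big(\sum_{i=1}^nZ_i^2\Big)^{1/2}\Big]\le Cn^{1/q}\qquad\text{for all }n\ge1.\tag{5.2}$$

1. *For every $r>1/q$, $D_n=o(n^r)$ almost surely.*
2. *Suppose also that $n^{-1/q}\sum_{1\le i\le n/\vartheta}\Xi_i\Rightarrow\Lambda$, where $\Lambda$ is strictly $q$-stable or zero. Then there are $\mathcal G_0$-measurable variables $\tilde D_n$ such that $n^{-1/q}D_n-\tilde D_n\to0$ in probability and $\tilde D_n\Rightarrow\Gamma(1+q)^{1/q}\Lambda$.*

**Lemma 5.4.** *Assume (A1) and (A2), and let $q_*=1/(1-\gamma)=ab/(a+b-1)$. Then $1<q_*<a$ and $\mathbb E[Z_1^{q_*}]<\infty$. Consequently (5.2) holds with $q=q_*\wedge2$.*

## 6. Examples

### 6.1. The kernels

Fix $A,B>1$, and put $d=A/(B-1)$ and $\kappa_0=(2\sum_{j\ge1}j^{-A-1})^{-1}$. On $E=\{0,1,2,\dots\}$ define, for $j\ge1$,
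$$\begin{aligned}K(0,j)&=\kappa_0j^{-A-1},&\qquad K(j,0)&=j^{-1},\\ P(0,j)&=\kappa_0j^{-A-1-d},&P(j,0)&=j^{-d}.\end{aligned}$$
Both chains stay where they are with the remaining probability. They are reversible, with
$$\pi(j)=\pi(0)\kappa_0j^{-A},\qquad\eta(j)=\eta(0)\kappa_0j^{-A-1},\qquad w(j)=w(0)\,j\qquad(j\ge1).$$

### 6.2. Result

**Theorem 6.1.** *For these kernels and every $\epsilon\in(0,1)$, the following hold.*

1. *Both parts of (A1) hold for every $a\in(1,A)$, and (A2) holds for every $b\in(1,B)$. If $A>2$, then $K_\eta$ has degree $2$.*
2. *Suppose that $\gamma'=(1-1/A)(1-1/B)<\frac12$, and let $f=\mathbb I_{\{1,2,\dots\}}$. From every starting point, $n^{\gamma'}[S_n^X(f)-\pi(f)]$ converges in distribution to a non-degenerate stable law of index $1/(1-\gamma')$.*

Given $a,b>1$ and $\gamma'\in(\gamma,\frac12)$, continuity provides $A>a$ and $B>b$ with $(1-1/A)(1-1/B)=\gamma'$. The two theorems therefore give the following.

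**Corollary 6.2.** *Fix $a,b>1$ and $\epsilon\in(0,1)$. Consider all algorithms satisfying (A1) and (A2), all bounded $f$, and almost all starting points. The supremum of the $r$ for which $n^r[S_n^X(f)-\pi(f)]$ always tends to zero is $\gamma\wedge\frac12$, both almost surely and in probability. The $\sqrt n$ CLT always holds if and only if $(a-2)(b-2)\ge2$.*

That $r$ cannot exceed $\frac12$ follows from Theorem 5.1(3) with $\eta=\pi$, $K=P=1\otimes\pi$ and $f$ of positive variance. In that case $\sigma_0^2=\pi(\bar f^2)>0$.

### 6.3. Some comments

Take $A=B=3$. Then $K$, $P$ and $K_\eta$ have degree $2$, so each satisfies the CLT for every bounded function [14]. The weights satisfy $\eta(w^2)<\infty$. Yet the error of the algorithm is of exact order $n^{-4/9}$, however small $\epsilon$ is. Switching off the interaction restores the rate $n^{-1/2}$.

Comparable drift functions, as assumed in [1], do not prevent this. For $a<A$ and $b<B$, the functions $V(j)=(1+j)^a$ and $W(j)=(1+j^d)^b$ satisfy
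$$KV\le V-V^{1-1/a}+C\mathbb I_{\{0\}},\qquad PW\le W-W^{1-1/b}+C\mathbb I_{\{0\}}.$$
Their level sets are finite and satisfy one-step minorizations by $\delta_0$. Moreover, $V\le CW$ once $b\ge B-1$.

## 7. Summary

For bounded functions and almost every starting point, polynomial drift and one-step minorization suffice for the strong law, as asked in [1]. The worst-case exponent is $(1-1/a)(1-1/b)\wedge\frac12$.

The examples have unbounded weights, and this is necessary for the loss in the exponent. If $w$ is bounded, Theorem 5.1 applies with every $a$ and gives every exponent below $(1-1/b)\wedge\frac12$. We have not treated unbounded $f$, more than one auxiliary level, or almost sure convergence at $r=\gamma$.

## Appendix A: Properties of $K_\mu$

**Proof that (3.2) implies degree $a$.** Take $s=\theta\mathbb I_{E_0}$ and $h=(V+\kappa'/\theta)^{1/a}$. Then $K^\circ h^a\le h^a-ch^{a-1}$ for some $c>0$. By Jensen's inequality,
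$$K^\circ h^r\le h^r-(cr/a)h^{r-1}\qquad(0<r\le a).$$
The case $r=1$ gives $\mathbb E_xT_K\le Ch(x)$, and hence $\mathbb E_xT_K^r\le Ch(x)^r$ for $r\le1$. For $r>1$ we have $T_K^r\le r\sum_{k<T_K}(T_K-k)^{r-1}$. The Markov property and induction therefore extend the bound to all $r\le a$. Finally, (3.2) gives $\pi(V^{1-1/a})\le\kappa'/\kappa$, so $\pi(h^{a-1})<\infty$. ∎

**Proof of Proposition 4.1.** We may assume that $g\ge v$. For rational $\theta\in(0,1]$ put
$$R=(1-\epsilon)K+\epsilon(1-\theta\rho)I,\qquad U=\sum_{j\ge0}R^jg .$$
Since $\pi R=\pi-\epsilon\theta\lambda$, we have $\epsilon\theta\sum_j\lambda R^j\le\pi$. Hence $\eta(uU)=\lambda(U)<\infty$.

If $\mu(u)\ge\theta$, the lower bound in (2.1) gives
$$K_\mu U(x)\le RU(x)+\mu(\alpha(x,\cdot)U).$$
For $t\in(0,1]$, the two cases $w(x)\le t$ and $w(x)>t$ give
$$\mu(\alpha(x,\cdot)U)\le v(x)\,\mu((t\wedge w)U)+t^{-1}\mu(uU).$$

Almost surely, for all rational $\theta,t\in(0,1]$, the function $U$ is finite at $X_0$ and at every $Y_k$, and $S_n((t\wedge w)U)\to\eta((t\wedge w)U)$. Also $S_n(u)\to\delta$ almost surely.

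On this event choose $\theta\le\inf_nS_n(u)$, and then $t$ with $\sup_nS_n((t\wedge w)U)\le\frac12$. Such a $t$ exists. Indeed, dominated convergence gives a $t$ with $\eta((t\wedge w)U)<\frac12$, which deals with all large $n$. Decreasing $t$ deals with the finitely many others.

Since $U=g+RU$ and $v\le g$, we obtain $K_{S_n}U+g/2\le U+C_*$ for all $n$. The choices of $\theta$ and $t$ are $\mathcal G_0$-measurable. Taking conditional expectations and summing gives $\sum_{k<n}\bar{\mathbb E}g(X_k)\le2U(X_0)+2C_*n$. ∎

**Proof of Proposition 4.2.** Under (A1)(i), take $s$ and $\nu$ from the definition of degree. Otherwise take $s=0$ and $\nu=\lambda/\delta$. Let $Q^+(x,dy)=\alpha(x,y)\eta(dy)$ and $\bar\alpha=Q^+1$. By (2.1), the identity $\eta(w)=1$ and symmetry,
$$Q^+\ge\rho\otimes\lambda,\qquad\delta\rho\le\bar\alpha\le\rho,\qquad\pi Q^+=\bar\alpha\,\pi\le\lambda .$$
Write $K_\eta=N_0+N_1+N_2$, where
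$$\begin{aligned}N_0&=(1-\epsilon)K^\circ+\epsilon(1-\bar\alpha)I,\\N_1&=\epsilon(Q^+-\rho\otimes\lambda),\\N_2&=(1-\epsilon)s\otimes\nu+\epsilon\rho\otimes\lambda .\end{aligned}$$
Run a chain $\{X'_k\}$ with kernel $K_\eta$, and label each transition by the term it uses. Let $\zeta\ge1$ be the time of the first transition labelled $1$ or $2$. Let $T$ be the time of the first one labelled $2$.

*Step 1: $\mathbb E_\pi\zeta^{a-1}<\infty$.* Under (A1)(i), use $N_0\le(1-\epsilon)K^\circ+\epsilon I$. It shows that $\zeta$ is stochastically smaller than a sum of $T_K$ i.i.d. geometric variables independent of $T_K$, which proves the claim.

Under (A1)(ii), expand $\pi N_0^n1$. By Hölder's inequality and $\pi K=\pi$, a product of $i$ factors $(1-\bar\alpha)I$ and $n-i$ factors $K$ contributes at most $\epsilon^i(1-\epsilon)^{n-i}\pi((1-\bar\alpha)^i)$. Hence $\mathbb P_\pi(\zeta>n)\le\pi((1-\epsilon\delta\rho)^n)$, and $\mathbb E_\pi\zeta^{a-1}\le C\pi(\rho^{1-a})<\infty$.

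*Step 2: moments of $T$.* Let $m=\pi(N_1+N_2)$. Iterating $\pi=\pi N_0+m$ gives $\pi=m\sum_jN_0^j$. Thus $\mathbb P_\pi(\zeta=n)=\mathbb P_m(\zeta\ge n)$, and $\mathbb E_m\zeta^a<\infty$.

Put $\Pi=\sum_jN_0^jN_1$. Since $\pi Q^+\le\lambda$ and $\epsilon\pi Q^+\le m$,
$$m\Pi=\pi N_1=\epsilon(\pi Q^+-\delta\lambda)\le(1-\delta)m .$$
Now $T$ is the sum of the successive waiting times for a label $1$ or $2$, up to the first label $2$. Number these from $j=0$, and set those after $T$ equal to zero. The $j$th has $a$th moment $\mathbb E_{m\Pi^j}\zeta^a\le(1-\delta)^j\mathbb E_m\zeta^a$. Minkowski's inequality gives $\mathbb E_mT^a<\infty$.

Let $\mathcal V(x)=\mathbb E_xT^a$, $N=N_0+N_1$ and
$$m_0=\pi N_2=(1-\epsilon)\pi(s)\nu+\epsilon\delta\lambda\le m .$$
Then $\lambda(\mathcal V)$ and $\nu(\mathcal V)$ are finite. As $N\mathcal V\le\mathcal V$, we get $K_\eta\mathcal V\le\mathcal V+C$.

Let $G=\sum_jN^j$ and $\tau(x)=G1(x)=\mathbb E_xT\le\mathcal V(x)^{1/a}$. Since $\lambda$ is equivalent to $\pi$, $\tau$ is finite $\pi$-a.e., and therefore $\pi=m_0G$. With $\{\mathcal F_k\}$ the filtration of the labelled chain, the inequalities of Hölder and Doob give
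$$\pi(\tau^{a-1})=\mathbb E_{m_0}\sum_{k<T}\tau(X_k')^{a-1}\le\mathbb E_{m_0}\Big[T\sup_k\mathbb E(T\mid\mathcal F_k)^{a-1}\Big]\le C\,\mathbb E_{m_0}T^a<\infty .$$

*Step 3: Poisson's equation.* The set $\{\tau<\infty\}$ is absorbing for $K_\eta$. The function $h=\epsilon\delta G\rho$ satisfies $0<h\le GN_21\le1$. On $\{\tau<\infty\}$ put $\hat f=G\bar f+c_0h$, with $c_0$ chosen so that $\nu(\hat f)=0$. Put $\hat f=0$ elsewhere. Then
$$|\hat f|\le C\tau,\tag{A.1}$$
which gives the two stated bounds on $\hat f$.

We have $\epsilon\delta\lambda(\hat f)=m_0(\hat f)=\pi(\bar f)+c_0\epsilon\delta\pi(\rho)$, so $\lambda(\hat f)=c_0\delta$. Hence $N_2\hat f=c_0\epsilon\delta\rho$. Also $\hat f-N\hat f=\bar f+c_0\epsilon\delta\rho$ on $\{\tau<\infty\}$. Subtracting gives Poisson's equation. ∎

## Appendix B: Almost sure rates

From now on let
$$g=v+\rho\mathcal V+|\hat f|^{a-1}.$$
Then $g\ge1$, and $\pi(g)<\infty$ by Proposition 4.2. By (2.1) and the strong law for $\{Y_n\}$, for all $\mu\in\{\eta,S_0,S_1,\dots\}$,
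$$\mu\big(\alpha(x,\cdot)[\mathcal V+\mathcal V(x)]\big)\le v(x)\mu(u\mathcal V)+\rho(x)\mathcal V(x)\mu(1\vee w)\le C_*g(x).\tag{B.1}$$
We have $|\hat f|^r\le C\mathcal V$ for $0\le r\le a$. So (B.1), with the inequalities of Young and Jensen, gives on $\{\mathcal V<\infty\}$
$$K_{S_k}\mathcal V\le\mathcal V+C_*g,\qquad|\hat f|^{p-1}|\Delta_k|\le C_*g,\qquad|\Delta_k|^a\le C_*g.\tag{B.2}$$

**Proof of Proposition 5.2(1).** By (B.2) and Proposition 4.1, $\bar{\mathbb E}\mathcal V(X_\sigma)\le C_*n$ for every stopping time $\sigma\le n$. This gives $\bar{\mathbb E}|F_n|^a\le C_*n$. For $\sigma_t=\inf\{k:|F_k|>t\}$, it also gives $\bar{\mathbb P}(\sigma_t\le n)\le C_*nt^{-p}$.

Let $J_k=F_{k+1}-F_k$ and $\xi_k=-\mathbb E[J_k\mid\mathcal G_k]=(\bar f-\epsilon\Delta_k)(X_k)$. Taylor's formula gives
$$|F_{k+1}|^p\ge|F_k|^p+p\,\mathrm{sgn}(F_k)|F_k|^{p-1}J_k+\tfrac{p(p-1)}2J_k^2(|F_k|+|J_k|)^{p-2},$$
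where the last term is zero if $J_k=0$. By (B.2), $|F_k|^{p-1}|\xi_k|\le C_*g(X_k)$. Taking expectations and summing yields
$$\sum_{k<n}\bar{\mathbb E}\big[J_k^2(|F_k|+|J_k|)^{p-2}\big]\le C_*n.\tag{B.3}$$

Let $J'_k=J_k\mathbb I_{\{k<\sigma_t,\,|J_k|\le t\}}$ and $J''_k=J_k\mathbb I_{\{k<\sigma_t,\,|J_k|>t\}}$. Since $|F_k|\le t$ for $k<\sigma_t$, (B.3) implies
$$\sum_{k<n}\bar{\mathbb E}(J_k')^2\le C_*nt^{2-p},\qquad\sum_{k<n}\bar{\mathbb E}|J_k''|\le C_*nt^{1-p}.$$
The stopped process $M_{k\wedge\sigma_t}$ is the sum of the two martingales obtained by centring $J'$ and $J''$. Apply Doob's inequality at level $t/2$, in $L^2$ to the first and in $L^1$ to the second. ∎

The next lemma is a standard type of bound for monotone processes. The general inequalities used in its proof can be found in [13].

**Lemma B.1.** *Let $z_1,z_2,\dots$ be i.i.d. centred processes with continuous paths on an interval. Suppose that the supremum norm $\|z_i\|$ plus the total variation of $z_i$ is at most an integrable variable $\bar z_i$. Then, for a universal constant $C$,*
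$$\mathbb E\max_{l\le n}\Big\|\sum_{i\le l}z_i\Big\|\le C\,\mathbb E\Big[\Big(\sum_{i\le n}\bar z_i^2\Big)^{1/2}\Big].$$

*Proof.* By symmetrization, Lévy's inequality and Jensen's inequality, the left side is at most $C\,\mathbb E\|\sum_{i\le n}\chi_iz_i\|$, with independent standard normal $\chi_i$. Condition on the $z_i$ and $\bar z_i$. Each $z_i$ is a difference of two nonnegative nondecreasing functions bounded by $\bar z_i$, so it suffices to treat such functions.

For them, put $\omega(t)=\sum_iz_i(t)^2$. If $t'\le t$, then $\sum_i[z_i(t)-z_i(t')]^2\le\omega(t)-\omega(t')$. Add an initial index at which all $z_i$ vanish. The Sudakov–Fernique inequality compares $\sum_i\chi_iz_i(t)$ with a Brownian motion at time $\omega(t)$, and gives
$$\mathbb E_\chi\sup_t\Big(\sum_i\chi_iz_i(t)\Big)^+\le\Big(\sum_i\bar z_i^2\Big)^{1/2}.$$
The negative part has the same bound by symmetry. ∎

**Proof of Proposition 5.3(1).** The acceptance probability depends on $x$ only through $w(x)$. We can therefore write
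$$\alpha(x,y)[\hat f(y)-\hat f(x)]=g_1(x)\varphi^1_{w(x)}(y)+g_2(x)\varphi^2_{w(x)}(y),\tag{B.4}$$
where, for $t>0$,
$$\begin{aligned}g_1&=v,&\qquad\varphi_t^1&=(t\wedge1)(1\wedge w/t)\hat f,\\ g_2&=-\rho^\beta\hat f,&\varphi_t^2&=(t\vee1)^\beta(1\wedge w/t).\end{aligned}$$
Both $|g_1|$ and $|g_2|$ are at most $Cg$. For $g_2$ and $a<2$, this follows from
$$\rho^{2-a}|\hat f|=(\rho|\hat f|^a)^{2-a}(|\hat f|^{a-1})^{a-1}.$$

For each $y$, the functions $t\mapsto\varphi^1_t(y)$ and $t\mapsto\varphi^2_t(y)$ are bounded by $\Phi(y)$. They have at most three monotone pieces and are $\Phi(y)$-Lipschitz in $\log t$. Since $u^a|\hat f|^a\le Cu\mathcal V$ and $a\beta\le1$,
$$\eta(\Phi^a)<\infty.\tag{B.5}$$
In particular $|H|\le C\Phi$, and (B.4) is $\pi\otimes\eta$-integrable. The symmetry noted in Section 2.1 gives $\eta(H)=0$.

We treat the two terms of (B.4) separately, and write either of them as $g_\bullet\varphi_t$. Let $\psi_t=\varphi_t-\eta(\varphi_t)$, and let $z_i(t)$ be the sum of $\psi_t(Y_k)$ over block $i$. Put
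$$\Psi_k(t)=\sum_{j=0}^k\psi_t(Y_j),\qquad R_l(t)=\sum_{i=1}^lz_i(t).$$
The corresponding part of $D_n$ is
$$\sum_{k<n}g_\bullet(X_k)\frac{\Psi_k(w(X_k))}{k+1}.\tag{B.6}$$

Since $\Phi\ge1$, the supremum, the variation and the Lipschitz constant in $\log t$ of $z_i$ are at most $CZ_i$. Let $\iota(k)\le k$ be the number of the block containing $k$. Then
$$\|\Psi_k-R_{\iota(k)}\|\le C(Z_0+Z_{\iota(k)}).\tag{B.7}$$
For integers $l\ge0$ and $h\ge1$ define
$$\Omega(l,h)=\max_{l\le i\le l+h}\big(\|R_i-R_l\|+Z_i\mathbb I_{\{i\ge1\}}\big).$$
Lemma B.1 and (5.2) give
$$\mathbb E\,\Omega(l,h)\le Ch^{1/q}.\tag{B.8}$$

Let $D_n^*$ be the sum of the absolute values of the terms of (B.6). Group the terms with $2^j\le k+1<2^{j+1}$. As $\Psi_k$ is $\mathcal G_0$-measurable, Proposition 4.1 and (B.7) give
$$\bar{\mathbb E}D_n^*\le C_*[Z_0\log(2n)+\Omega_n],\qquad\Omega_n=\sum_{j:\,2^j\le n}\Omega(0,2^{j+1}).\tag{B.9}$$
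By (B.8), $\mathbb E\Omega_n\le Cn^{1/q}$. For $r>1/q$ it follows that $\sum_j2^{-jr}\Omega_{2^j}<\infty$ almost surely. By (B.9), $\sum_j2^{-jr}D^*_{2^j}<\infty$ almost surely. Since $D_n^*$ is nondecreasing, $D_n^*=o(n^r)$. ∎

**Proof of Lemma 5.4.** Since $0<\gamma<1-1/a$, we have $1<q_*<a$. Let $\ell$ be the length of block $1$, and let $Z'$ be the sum of $\Phi^a$ over it. Then $\mathbb E\ell^b<\infty$ by (A2), and $\mathbb EZ'<\infty$ by (B.5). Hölder's inequality within the block gives $Z_1\le\ell^{1-1/a}(Z')^{1/a}$. Since
$$\frac1{q_*}=\frac{1-1/a}b+\frac1a,$$
a second application gives $\mathbb EZ_1^{q_*}<\infty$. For $q=q_*\wedge2$, the bound $(\sum Z_i^2)^{1/2}\le(\sum Z_i^q)^{1/q}$ and Jensen's inequality yield (5.2). ∎

**Proof of Theorem 5.1(1).** Let $q=q_*\wedge2\le p$. Apply Proposition 5.2(1) along powers of two, with the Borel–Cantelli lemma. This gives $|M_n|+|F_n|=o(n^{r'})$ almost surely for each $r'>1/p$. By Proposition 5.3(1) and Lemma 5.4, $D_n=o(n^{r'})$ almost surely for each $r'>1/q$. Now use (5.1) and $1-1/q=\gamma\wedge\frac12$. ∎

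## Appendix C: Limits in distribution

We first note that, for each $h\in L^1(\pi)$,
$$\frac1n\sum_{k<n}h(X_k)\to\pi(h)\quad\text{in probability.}\tag{C.1}$$
For bounded $h$ this follows from Theorem 5.1(1). In general, the de la Vallée-Poussin lemma gives $h'\in L^1(\pi)$ and $c_L\to0$ with $|h|\mathbb I_{\{|h|>L\}}\le c_Lh'$. The averages of $h'(X_k)$ are tight by Proposition 4.1, so truncation proves (C.1).

**Proof of Proposition 5.2(2).** Let
$$e_L(x)=\int K(x,dy)[\hat f(y)-\hat f(x)]^2\,\mathbb I_{\{|\hat f(y)-\hat f(x)|>L\}}.$$
By (B.3) with $p=2$, $\sum_{k<n}\bar{\mathbb E}e_0(X_k)\le C_*n$. Apply Theorem 5.1(1) and bounded convergence to $e_0\wedge L$, and let $L\to\infty$. This shows that $\pi(e_0)<\infty$, and hence that $\pi(e_L)\to0$.

The conditional variance of $M_{k+1}-M_k=J_k+\xi_k$ is $\Sigma_k(X_k)$, where
$$\Sigma_k(x)=(1-\epsilon)e_0(x)+\epsilon S_k\big(\alpha(x,\cdot)[\hat f-\hat f(x)]^2\big)-(\bar f-\epsilon\Delta_k)^2(x).$$
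Let $\Sigma$ be the same expression with $\eta$ in place of $S_k$ and $0$ in place of $\Delta_k$. By (B.1) and (B.2), $\pi(\Sigma)=\sigma_0^2<\infty$ and $|\Sigma_k-\Sigma|\le C_*g$.

For $r=0,1,2$, the family $(t\wedge1)(1\wedge w/t)\hat f^r$ extends continuously to $t\in[0,\infty]$. It has the $\eta$-integrable envelope $Cu\mathcal V$. By compactness it is covered by finitely many $L^1(\eta)$ brackets of any given size. So $S_k-\eta\to0$ uniformly over this family, almost surely.

It follows that $\Sigma_k\to\Sigma$ uniformly on each set $\{v+|\hat f|\le L,\ e_0<\infty\}$. Apply (C.1) to $\Sigma$, and to $g$ restricted to the complement of this set. Letting $L\to\infty$ gives $n^{-1}\sum_{k<n}\Sigma_k(X_k)\to\sigma_0^2$ in probability.

Next, (B.1) and (B.2) give
$$\mathbb E\big[(J_k+\xi_k)^2\mathbb I_{\{|J_k+\xi_k|>2L\}}\mid\mathcal G_k\big]\le4e_L(X_k)+C_*L^{2-a}g(X_k).$$
With (C.1) and $L\to\infty$, this proves the conditional Lindeberg condition.

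Every subsequence has a further subsequence along which, almost surely, the variance condition and the Lindeberg condition hold in $\bar{\mathbb P}$-probability. Along it, the martingale CLT [11, Corollary 3.1] applies under $\bar{\mathbb P}$. This proves the claim. ∎

**Proof of Proposition 5.3(2).** For an integer $m\ge2$ and $0\le l<m$, put
$$I_l=\{k:ln/m\le k<(l+1)n/m\},\qquad i_l=\lfloor ln/(m\vartheta)\rfloor .$$
Call a family $\mathcal R_{n,m}$ *negligible* if, for each $c>0$,
$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P(|\mathcal R_{n,m}|>cn^{1/q})=0 .$$
We modify (B.6) three times, each time with a negligible error.

*Step 1.* Discard the terms with $k\in I_0$. They are negligible by (B.9), applied with $\lceil n/m\rceil$ in place of $n$.

*Step 2.* For $k\in I_l$ and $l\ge1$, replace $\Psi_k/(k+1)$ by $mR_{i_l}/(ln)$. Let $h=\lceil2n/m\rceil$. We have $\iota(k)/k\to1/\vartheta$ almost surely. Together with (C.1), this shows that with probability tending to one, for all $l$,
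$$\max_{k\in I_l}|\iota(k)-i_l|\le h,\qquad\frac mn\sum_{k\in I_l}|g_\bullet(X_k)|\le\pi(|g_\bullet|)+1 .$$
For $n\ge m$ and $k\in I_l$ we also have $0\le m/(ln)-1/(k+1)\le2m/(l^2n)$. By (B.7), the error on this event is at most
$$C\sum_{l=1}^{m-1}\bigg[\frac{Z_0+\Omega((i_l-h)\vee0,\,2h)}l+\frac{\|R_{i_l}\|}{l^2}\bigg].$$
The terms in $Z_0$ do not depend on $n$. By (B.8) and $q>1$, the others have total mean at most $C(n/m)^{1/q}\log m$. So the error is negligible.

*Step 3.* For fixed $l$ and $m$, write $R=R_{i_l}$. We claim that
$$n^{-1/q}\bigg[\frac mn\sum_{k\in I_l}g_\bullet(X_k)R(w(X_k))-\int\pi(dx)g_\bullet(x)R(w(x))\bigg]\to0\tag{C.2}$$
in probability.

For an integer $L$, divide $\mathcal J=[e^{-L},e^L)$ into intervals $J$ of logarithmic length $1/L$, with left endpoints $t_J$. Let $R^L$ equal $R(t_J)$ on $J$ and zero outside $\mathcal J$. Since $\mathbb E\|R\|\le Cn^{1/q}$, (C.1) proves (C.2) with $R^L$ in place of $R$.

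Let $\omega_J=\sup_{t\in J}|R(t)-R(t_J)|$. Lemma B.1, applied to $z_i-z_i(t_J)$ on $J$, gives $\mathbb E\omega_J\le Cn^{1/q}/L$. By (C.1), passing from $R^L$ to $R$ changes the bracket in (C.2) by at most
$$2\sum_J\omega_J\,\pi(|g_\bullet|\mathbb I_{\{w\in J\}})+2\|R\|\,\pi(|g_\bullet|\mathbb I_{\{w\notin\mathcal J\}})+o_{\mathbb P}(n^{1/q}).$$
The first two terms have mean at most $Cn^{1/q}[1/L+\pi(|g_\bullet|\mathbb I_{\{w\notin\mathcal J\}})]$. Letting $L\to\infty$ proves (C.2).

*Conclusion.* Add the two parts of (B.4). Since $\eta(H)=0$, the two integrals in (C.2) add up to $\sum_{i=1}^{i_l}\Xi_i$. Thus $D_n-D_{n,m}$ is negligible, where
$$D_{n,m}=\sum_{l=1}^{m-1}\frac1l\sum_{i=1}^{i_l}\Xi_i=\sum_{j=1}^{m-1}\Big(\sum_{l=j}^{m-1}\frac1l\Big)\sum_{i_{j-1}<i\le i_j}\Xi_i .$$
The sums over $i$ on the right are independent. After division by $n^{1/q}$, each converges in distribution to $m^{-1/q}\Lambda$. By strict stability, $n^{-1/q}D_{n,m}\Rightarrow c_m\Lambda$, with
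$$c_m^q=\frac1m\sum_{j=1}^{m-1}\Big(\sum_{l=j}^{m-1}\frac1l\Big)^q\longrightarrow\int_0^1\Big(\log\frac1t\Big)^qdt=\Gamma(1+q).$$
Take $\tilde D_n=n^{-1/q}D_{n,m(n)}$, where $m(n)\to\infty$ sufficiently slowly. ∎

**Proof of Theorem 5.1(2) and (3).** We have $\mathbb E\Xi_1=0$ and $|\Xi_1|\le CZ_1$. So $\mathbb E|\Xi_1|^{q_*}<\infty$ by Lemma 5.4.

If $\gamma<\frac12$, then $q_*<p$. By the Marcinkiewicz–Zygmund law, Proposition 5.3(2) applies with $q=q_*$ and $\Lambda=0$. The other terms of (5.1) are $O_{\mathbb P}(n^{1/p})$ by Proposition 5.2(1). This proves (2).

If $\gamma\ge\frac12$, then $a>q_*\ge2$. Proposition 5.3(2) applies with $q=2$ and $\Lambda\sim\mathcal N(0,\sigma_1^2)$, so $\tilde D_n\Rightarrow\mathcal N(0,2\sigma_1^2)$. Also $F_n/\sqrt n\to0$ in probability, because $\bar{\mathbb E}|F_n|^a\le C_*n$. Since $\tilde D_n$ is $\mathcal G_0$-measurable, Proposition 5.2(2) gives
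$$\mathbb E\,e^{\mathrm it(M_n/\sqrt n+\epsilon\tilde D_n)}=\mathbb E\big[e^{\mathrm it\epsilon\tilde D_n}\,\bar{\mathbb E}e^{\mathrm itM_n/\sqrt n}\big]\to e^{-t^2(\sigma_0^2+2\epsilon^2\sigma_1^2)/2}.$$
This proves (3). ∎

## Appendix D: Proof of the lower bound

**Proof of Theorem 6.1(1).** For both kernels take $s=\mathbb I_{\{0\}}$, with $\nu$ the transition law from $0$. From $j\ge1$, the time to reach $0$ is geometric. Its mean is $j$ under $K$ and $j^d$ under $P$. Both parts of (A1) therefore reduce to $\sum_jj^{a-A-1}<\infty$, which holds for $a<A$. Likewise (A2) reduces to $\sum_jj^{d(b-1)-A-1}<\infty$, which holds for $b<B$.

Let $h(j)=j$. Then $\eta(h)<\infty$, and $K_\eta h$ is finite everywhere. For $j\ge1$,
$$K_\eta h(j)\le j-(1-\epsilon)+\epsilon\,\eta(\alpha(j,\cdot)h).$$
The last term tends to zero by dominated convergence. Hence $K_\eta h\le h-(1-\epsilon)/2$ outside a finite set.

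Let $N'\le K_\eta$ be any nonnegative kernel with $N'1<1$ at every point. For a sufficiently large constant $L$,
$$N'(h+L)\le K_\eta h+L-L(1-N'1)\le h+L-(1-\epsilon)/2$$
everywhere. Consequently
$$\sum_{n\ge0}(N')^n1(j)\le C(1+j).\tag{D.1}$$
Take $N'=K_\eta-K_\eta(\cdot,0)\otimes\delta_0$. If $A>2$, then $\pi(h)<\infty$, so $K_\eta$ has degree $2$. ∎

**Proof of Theorem 6.1(2).** Put
$$q=\frac1{1-\gamma'}=\frac{AB}{A+B-1}=\frac{A+d}{1+d}.$$
Then $1<q<A\wedge2$. We apply Sections 4 and 5 with some $a\in(q,A)$ and $b\in(1,B)$. Every state has positive mass, so their conclusions hold from every starting point.

*Step 1: growth of $\hat f$ and $H$.* The kernel $N$ of Appendix A satisfies $N1\le1-\epsilon\delta\rho<1$. By (A.1) and (D.1), $|\hat f(j)|\le C(1+j)$. At $j\ge1$, Poisson's equation reads
$$(1-\epsilon)\frac{\hat f(j)-\hat f(0)}j+\epsilon\,\eta(\alpha(j,\cdot))\hat f(j)-\epsilon\,\eta(\alpha(j,\cdot)\hat f)=\pi(0).$$
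As $j\to\infty$, $j\,\eta(\alpha(j,\cdot))\to1/w(0)$ by monotone convergence, and $\eta(\alpha(j,\cdot)\hat f)\to0$ by dominated convergence. Therefore
$$\frac{\hat f(j)}j\to\kappa_1:=\frac{\pi(0)}{1-\epsilon+\epsilon/w(0)}>0 .$$
Furthermore $\pi(\alpha(\cdot,j))\to1$, and
$$\sum_i\pi(i)\alpha(i,j)|\hat f(i)|\le C\sum_i\pi(i)\,[(i\vee1)\wedge j]=o(j).$$
Hence $H(j)/j\to\kappa_1$.

*Step 2: tails of the block sums.* A complete block of the auxiliary chain consists of $n_*$ visits to a state $j_*\sim P(0,\cdot)$, followed by one visit to $0$. Here $n_*=0$ if $j_*=0$. Otherwise $n_*$ is geometric with mean $j_*^d$. Thus
$$\mathbb P(n_*j_*>t)=\kappa_0\sum_{j\ge1}j^{-A-d-1}(1-j^{-d})^{\lfloor t/j\rfloor}.$$
Substitute $j=t^{1/(1+d)}z$. The last factor is at most $\exp(1-z^{-1-d})$, and it tends to $\exp(-z^{-1-d})$. Dominated convergence for the resulting Riemann sums gives
$$t^q\,\mathbb P(n_*j_*>t)\to\kappa_0\int_0^\infty z^{-A-d-1}\exp(-z^{-1-d})\,dz\in(0,\infty).$$

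Any finite set of values of $j_*$ contributes an exponentially small tail. Since $\Xi_1=n_*H(j_*)+H(0)$, Step 1 gives $\mathbb P(\Xi_1>t)\sim\kappa_2t^{-q}$ for some $\kappa_2>0$, while $\mathbb P(\Xi_1<-t)$ decays exponentially. Also $\mathbb E\Xi_1=0$. By the stable limit theorem [8, Section XVII.5],
$$n^{-1/q}\sum_{1\le i\le n/\vartheta}\Xi_i\Rightarrow\Lambda,$$
where $\Lambda$ is non-degenerate, centred and strictly $q$-stable.

*Step 3: conclusion.* Since $\Phi(j)\le C(1+j)$, we have $\mathbb P(Z_1>t)\le Ct^{-q}$. Splitting each $Z_i$ at $n^{1/q}$ gives
$$\mathbb E\Big[\Big(\sum_{i=1}^nZ_i^2\Big)^{1/2}\Big]\le\big(n\,\mathbb E[Z_1^2;Z_1\le n^{1/q}]\big)^{1/2}+n\,\mathbb E[Z_1;Z_1>n^{1/q}]\le Cn^{1/q}.$$
So (5.2) holds, and Proposition 5.3(2) applies. By Proposition 5.2(1), the other terms of (5.1) are $O_{\mathbb P}(n^{1/p})$, with $p=a\wedge2>q$. Therefore
$$n^{\gamma'}[S_n^X(f)-\pi(f)]\Rightarrow\epsilon\,\Gamma(1+q)^{1/q}\Lambda .\qquad∎$$
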